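\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Round Complexity of Tuning Two-Tap Distributed Averaging
with Signed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two taps of node memory accelerate distributed averaging, provided that
a mixing parameter is matched to the spectral gap of the weight matrix.
Oreshkin, Coates and Rabbat find this parameter by a decentralized power
iteration. We determine how far that initialization can be improved.
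Consider $N$ nodes and a symmetric weight matrix, possibly with negative
entries, whose gap lies between $\psi\le1/8$ and $1/4$. The nodes must
find a parameter whose asymptotic convergence time is within a factor
$1+\eta\le2$ of the best. We prove that the worst-case number of rounds
is $\Theta(\log N/\sqrt{\eta\psi})$. This holds for large $N$, for
message lengths from a constant multiple of $\log N$ bits up to
$N^{1-\zeta}$ bits, and for $N^{-c}\le\eta\psi\le10^{-6}$, where
$\zeta>0$ is arbitrary and the constants depend on $\zeta$. A Chebyshev
recursion combined with maximum consensus attains the bound. The main
result is the lower bound. It applies to all randomized algorithms,
whatever their messages contain, on a known topology of logarithmic
diameter, even if every node can broadcast to the whole network. Thus the
Lanczos iteration count for an extreme eigenvalue, including its
logarithmic factor, remains optimal when matrix--vector products are
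replaced by arbitrary messages. The lower bound uses negative weights.
\end{abstract}

\begin{IEEEkeywords}
Average consensus, node memory, eigenvalue estimation, communication
complexity.
\end{IEEEkeywords}

\section{Introduction}

In the average consensus problem, the nodes of a network compute the mean
of their initial values by exchanging messages with their neighbors. The
basic algorithm iterates $x(t+1)=Wx(t)$ for a weight matrix $W$ that
respects the topology. Its convergence time is of order $1/\Psi$, where
$\Psi=1-\lambda_2(W)$ is the spectral gap. Oreshkin, Coates and
Rabbat~\cite{OCR} showed that mixing this update with a two-tap local
predictor reduces the time to order $1/\sqrt{\Psi}$, and they expressed
the best mixing parameter as a function of $\lambda_2(W)$.

No node knows $\lambda_2(W)$, since each holds only one row of $W$. The
scheme of~\cite{OCR} therefore begins with a power iteration, normalized
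by maximum consensus. This phase can cost much more than the averaging
itself. On the $N$-node chain, the experiments in~\cite{OCR} give it
$N^2$ iterations, while the tuned algorithm has a convergence time of
order $N$. That paper closes by naming initialization as a subject for
further work.

Replacing powers by Chebyshev polynomials is a natural first improvement.
It is less clear whether one can go further. Nodes need not restrict
themselves to multiplying vectors by $W$. They could exchange sketches of
their rows, build a preconditioner, or use long messages to square the
matrix approximately. We show that, in the worst case over the weight
matrices allowed in~\cite{OCR} and in the parameter range stated below,
no such strategy saves more than a constant factor.

\subsection{Related Work}

Second-order averaging goes back at least to Muthukrishnan, Ghosh and
Schultz~\cite{MGS}. Sarlette~\cite{Sarlette} and Yi, Chai and
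Zhang~\cite{YCZ} proved that further taps do not improve the worst-case
rate when only an interval containing the spectrum is known. These
results take the interval as given. Decentralized spectral computation
was developed by Kempe and McSherry~\cite{KM}, and Maus and de
Vos~\cite{MdV} analyze the power method with short messages. Distributed
lower bounds for testing expansion, such as~\cite{FV}, use the time that
information needs to cross the network. Such arguments cannot give more
than the diameter.

In the centralized setting, Kuczy\'nski and Wo\'zniakowski~\cite{KW}
showed that the Lanczos method finds the largest eigenvalue of a positive
definite matrix to relative error $\varepsilon$ with
$O(\log N/\sqrt\varepsilon)$ matrix--vector products. Lower bounds on the
number of products are due to Simchowitz, El Alaoui and Recht~\cite{SER}
for eigenvectors, Braverman et al.~\cite{BHSW} for eigenvalues, and
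Bakshi and Narayanan~\cite{BN} for low-rank approximation. Kacham and
Woodruff~\cite{KaW} allow $N^{2-\zeta}$ general linear measurements per
round and obtain a nearly logarithmic round bound for matrix recovery.
The square-root round bounds in distributed
optimization~\cite{AS,Scaman} assume that iterates stay in certain linear
spans. All of these results restrict what is computed or transmitted.

Round bounds for unrestricted messages usually come from pointer
chasing~\cite{NW}. For graph problems on $N$ vertices, Guruswami and
Onak~\cite{GO} obtain bounds of about $N^{1+\Omega(1/r)}$ bits for $r$
rounds. Chen et al.~\cite{CKPSSY} obtain nearly quadratic space bounds
for $o(\sqrt{\log N})$ streaming passes. We need a nearly quadratic bound
that survives polynomially many rounds. To get it we compose random
rotations in place of pointers. Rotations were used as communication
inputs by Raz~\cite{Raz}, in a regime of sublinear communication.

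\subsection{Summary of Contributions}

We prove that tuning to within a factor $1+\eta$ requires
$\Omega(\log N/\sqrt{\eta\psi})$ rounds over signed symmetric weights
with gap at least $\psi$, when messages have at most $N^{1-\zeta}$ bits
and $N^{-c}\le\eta\psi\le10^{-6}$. We know of no earlier lower bound for
unrestricted messages that captures the dependence on the accuracy. We
also give a matching algorithm with logarithmic messages, which adapts
classical ideas to the setting of~\cite{OCR}.

The lower bound rests on a result about a communication game. Players
hold random $n\times n$ rotations on the edges of a small graph and share
a blackboard of $n^{2-\zeta}$ bits. We show that detecting a planted
family of vectors carried into one another by the rotations takes a
number of rounds proportional to the girth of the graph.

\subsection{Paper Organization}

Section~\ref{sec:form} defines the tuning problem and the communication
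models. Section~\ref{sec:main} states the results and discusses their
assumptions. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

Fix an undirected network on $N$ nodes. A weight matrix is a real
symmetric matrix $W$ with $W\one=\one$ whose off-diagonal entries vanish
outside the links. Let $\cW(\psi)$ be the set of weight matrices whose
eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ satisfy
\[
|\lambda_N|\le\lambda_2,\qquad \psi\le\Psi:=1-\lambda_2\le\tfrac14 .
\]
Apart from the range of the gap, these are the assumptions on $W$
in~\cite[Theorem~1]{OCR}. Negative entries are allowed there, and they
occur in optimized weight matrices~\cite{XB}. Throughout,
$0<\psi\le1/8$ and $0<\eta\le1$. Norms are Euclidean or operator norms
unless marked otherwise.

For the asymptotically optimal predictors of~\cite{OCR}, the two-tap
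recursion is, after rescaling the mixing parameter $\alpha$,
\[
x(t+1)=(1+\alpha)Wx(t)-\alpha x(t-1).
\]
Its convergence factor $\rho(\alpha)$ is the largest of $|\alpha|$ and
the moduli of the roots of
\begin{equation}\label{eq:char}
z^2-(1+\alpha)\lambda_i z+\alpha,\qquad i=2,\dots,N .
\end{equation}
Define $\omega(\Psi)>0$ by $\cosh\omega(\Psi)=1/(1-\Psi)$.
By~\cite[Theorem~1]{OCR}, the optimal parameter is
$\alpha^\star=e^{-2\omega(\Psi)}$, and
$\rho(\alpha^\star)=e^{-\omega(\Psi)}$. We call $\alpha$
\emph{$\eta$-optimal} if $\rho(\alpha)\le e^{-\omega(\Psi)/(1+\eta)}$.
This says that the asymptotic convergence time $1/\log(1/\rho(\alpha))$
is at most $1+\eta$ times its minimum.

Node $i$ initially knows $N$, $\psi$, $\eta$ and row $i$ of $W$.
Communication proceeds in synchronous rounds. Local computation is exact
and free, and may use randomness and any measurable function. An
algorithm \emph{tunes} $\cW(\psi)$ if, for every $W\in\cW(\psi)$, with
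probability at least $2/3$ all nodes output the same $\eta$-optimal
parameter. We consider two models.
\begin{itemize}
\item In the \emph{local model}, each node sends one $B$-bit message per
round, the same to all of its neighbors.
\item In the \emph{global model}, each node sends in each round a
separate $B$-bit message on each of its links, and one more that is heard
by the entire network. The nodes have identifiers and shared randomness,
and they know the topology.
\end{itemize}
The lower bound holds in the global model, and the algorithm works in the
local model.

\section{Main Results}\label{sec:main}

\subsection{A Lower Bound for Every Initialization Scheme}

\begin{theorem}[Lower bound]\label{th:lower}
For every $\zeta\in(0,1)$ there are $c>0$ and $N_0$ with the following
property. Suppose $N\ge N_0$ and $N^{-c}\le\eta\psi\le10^{-6}$. Then
there is an $N$-node network of diameter $O(\log N)$ on which every
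algorithm that tunes $\cW(\psi)$ in the global model with
$B\le N^{1-\zeta}$ needs at least
\[
\frac{c\log N}{\sqrt{\eta\psi}}
\]
rounds. The same bound holds for estimating $\lambda_2$ to additive error
$\eta\psi$ with probability $2/3$.
\end{theorem}

In the global model, a maximum or an inner product takes one round, up to
rounding. So does the product of $W$ with a block of polynomially many
vectors. The theorem shows that these operations, and all others that fit
in the bandwidth, leave the round complexity unchanged. The exponent in
the restriction on $B$ is sharp. With $O(N\log N)$ bits, each node can
announce its whole row to sufficient precision in one round.

The hard matrices have negative entries, and this is necessary for the
theorem as stated. If $W$ is nonnegative, node $i$ can announce $K$
indices sampled from the distribution $(W_{ij})_j$. Since $W$ is doubly
stochastic, the matrix Bernstein inequality~\cite{Tropp} shows that the
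empirical matrix is within $O(\sqrt{\log N/K})$ of $W$ with high
probability, for $K\ge\log N$. One global round with
$B=O((\eta\psi)^{-2}\log^2N)$ then suffices. We also note that the hard
networks have nodes of large degree, and that the constant $c$ given by
our proof is very small.

\subsection{A Matching Initialization Algorithm}

\begin{theorem}[Upper bound]\label{th:upper}
Let $N\ge3$ and $\Gamma=N/(\eta\psi)$. On every network, $\cW(\psi)$ can
be tuned in the local model in $O(\log\Gamma/\sqrt{\eta\psi})$ rounds,
with $B=O(\log\Gamma)$ and failure probability at most $1/N$.
\end{theorem}

The algorithm keeps two devices from~\cite{OCR}: the zero-mean starting
vector $(W-I)u$, and maximum consensus. It locates the gap by testing
whether a two-tap recursion stays bounded, and each node stores a
constant number of working values. On the chain with Metropolis--Hastings
weights, it takes $O(N\log N)$ rounds for fixed $\eta$.

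\begin{corollary}
There is an absolute constant $C$ such that, under the assumptions of
Theorem~\ref{th:lower} and for $C\log N\le B\le N^{1-\zeta}$, the round
complexity of tuning $\cW(\psi)$ on a worst-case network is
$\Theta(\log N/\sqrt{\eta\psi})$ in both models. The implied constants
depend only on $\zeta$.
\end{corollary}

\subsection{The Underlying Communication Bound}

In a \emph{blackboard protocol}, each player has a private input. In each
round all players simultaneously post strings, each determined by the
player's input and the earlier posts. The full content of the board is
the \emph{transcript}. The protocol has \emph{size} $s$ if there are at
most $2^s$ possible transcripts.

Let $H$ be a simple graph with arbitrarily oriented edges. There is one
player for each edge $e$, holding a rotation $U_e\in\SO(n)$. We compare
two input distributions.
\begin{itemize}
\item \emph{Null.} The $U_e$ are independent and Haar distributed.
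\item \emph{Planted.} Draw independent uniform unit vectors
$v_a\in\R^n$, one for each vertex. Given these, draw independently for
each edge $e=(a,b)$ a uniform rotation $V_e$ subject to $V_ev_a=v_b$. Set
$U_e=Z_eV_e$, where the $Z_e$ are independent rotations with Haar density
proportional to $\exp(n^3\tr Z)$.
\end{itemize}
The rotations $Z_e$ are close to the identity. Their only purpose is to
make the planted distribution smooth.

\begin{theorem}[Rounds versus girth]\label{th:game}
For $\zeta\in(0,1)$ put $c_1(\zeta)=1/(8\lceil240/\zeta\rceil)$, and let
$n$ be sufficiently large in terms of $\zeta$. Suppose $H$ has at most
$n^{c_1}$ edges and finite girth $g$. For every blackboard protocol of
size $n^{2-\zeta}$ with at most $c_1g$ rounds, the null and planted laws
of the transcript are within $1/n$ in total variation.
\end{theorem}

\section{Proofs of Main Results and Discussion}\label{sec:proofs}

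We use three standard facts. The unit sphere in a $k$-dimensional normed
space, and every subset of it, has an $\epsilon$-net of at most
$(1+2/\epsilon)^k$ of its own points. For a Haar rotation $U\in\SO(n)$,
$n\ge3$, unit vectors $x,y$, a matrix $M$ and $t>0$,
\begin{align}
\P\{|y^TUx|\ge t\}&\le2e^{-nt^2/2},\label{eq:cap}\\
\P\{\tr(M^TU)\ge t\}&\le\exp(-c_0nt^2/\|M\|_F^2),\label{eq:conc}
\end{align}
where $c_0>0$ is absolute. Inequality~\eqref{eq:cap} is the spherical cap
bound, and~\eqref{eq:conc} is concentration of measure on
$\SO(n)$~\cite[Theorem~5.17]{Meckes}.

\subsection{The Mixing Parameter and the Spectral Gap}

We first show that tuning is equivalent to estimating $\Psi$ with
relative error of order $\eta$.

\begin{lemma}\label{lem:tune}
(a) If $W\in\cW(\psi)$ and $l\le\Psi\le(1+\eta)l$, then $e^{-2\omega(l)}$
is $\eta$-optimal.
(b) If one parameter is $\eta$-optimal for two matrices in $\cW(\psi)$,
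then their gaps differ by a factor of at most $(1+\eta)^7$.
\end{lemma}

\begin{IEEEproof}
Write $\omega=\omega(\Psi)$, and note that $\cosh\omega\le4/3$.

(a) For $\alpha=e^{-2\omega(l)}$ and $i\ge2$ we have
$(1+\alpha)|\lambda_i|\le(1+\alpha)(1-l)=2\sqrt\alpha$. All roots
of~\eqref{eq:char} therefore have modulus $\sqrt\alpha$, and
$\rho(\alpha)=e^{-\omega(l)}$. For gaps in $(0,1/4]$,
\[
\frac{d\log\Psi}{d\log\omega}=\frac{\omega\tanh\omega}{\cosh\omega-1}
\ge\frac{\tanh^2\omega}{\cosh\omega-1}
=\frac{\cosh\omega+1}{\cosh^2\omega}\ge1 .
\]
Hence $\omega(\Psi)/\omega(l)\le\Psi/l\le1+\eta$.

(b) Let $\alpha$ be $\eta$-optimal, and put $\nu=\omega/(1+\eta)$ and
$A=(1-\alpha)/(1+\alpha)$. For $i=2$, both roots of~\eqref{eq:char} have
modulus at most $e^{-\nu}$. So $|\alpha|\le e^{-2\nu}$, and the quadratic
is nonnegative at $e^{-\nu}$. These two facts give
\[
\tanh\nu\le A\le\frac{\cosh\nu-\lambda_2}{\sinh\nu}
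\le\frac{\sinh\omega}{\sinh\nu}\tanh\omega .
\]
By concavity, $\tanh\nu\ge(1+\eta)^{-1}\tanh\omega$. Since
$t\coth t\le\cosh t<2$ on $(0,\omega]$, we also have
$\sinh\omega/\sinh\nu\le(1+\eta)^2$. Thus $\alpha$ determines
$\tanh^2\omega=\Psi(2-\Psi)$ within a factor $(1+\eta)^6$. The derivative
of $\log(\Psi(2-\Psi))$ with respect to $\log\Psi$ is at least $6/7$ on
$(0,1/4]$, which proves the claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:lower}: Lower Bound}

We assume Theorem~\ref{th:game} and encode the players' rotations in a
weight matrix. The encoding uses the connection Laplacian of a graph
(see~\cite{BSS}). As in Kitaev's clock construction~\cite{KSV}, a
sequence of $L$ rotations affects its spectrum at scale $L^{-2}$. A graph
of logarithmic girth then supplies the factor $\log N$.

\emph{The graph of the game.} Set $c_1=c_1(\zeta/2)$, take $c\le c_1/4$,
and put
\[
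d=128000,\qquad
g_0=\Big\lfloor\frac{c_1\log N}{8\log d}\Big\rfloor,\qquad
L=\Big\lfloor\frac{1}{700\sqrt{\eta\psi}}\Big\rfloor\ge1 .
\]
By Erd\H{o}s and Sachs~\cite{ES}, there is a $d$-regular graph $H_0$ with
girth at least $g_0$ and at most $d^{g_0}$ vertices. Replace each edge by
a consistently oriented path of $L$ edges to obtain $H$. Then $H$ has
girth at least $g_0L$, and for large $N$ it has $p\le N^{c_1/2}$ edges.
Put $n=\lfloor N/(6p)\rfloor$. For large $N$ we have $n\ge N^{1-c_1}$ and
$p\le n^{c_1}$.

\emph{The weight matrix.} Split each edge $e$ of $H$ into three, and call
the result $H'$. Label the middle edge by the rotation $U_e$ and the
outer two by $I$. Write $O_{ab}$ for the label of the edge $(a,b)$ of
$H'$. For a family $x=(x_a)$ of vectors in $\R^n$ indexed by the vertices
of $H'$, let
\[
\cE(x)=\sum_{(a,b)}\|x_b-O_{ab}x_a\|^2,\qquad
\mu=\min_{x\ne0}\frac{\cE(x)}{\sum_a\deg(a)\|x_a\|^2}.
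\]
Let $\cL$ be the matrix of $\cE$ in the variables $\sqrt{\deg(a)}\,x_a$.
Its spectrum lies in $[0,2]$, its least eigenvalue is $\mu$, and its
dimension is $N_1\le3pn\le N/2$.

Define an isometry $S:\R^{N_1}\to\R^N$ by
$Se_k=(e_{2k-1}-e_{2k})/\sqrt2$, and let $Q=I-SS^T$. Thus each coordinate
of $\cL$ is represented by two nodes, and $Q\one=\one$. Let $W_0$ be a
symmetric stochastic $N\times N$ matrix with $O(1)$ nonzero entries per
row whose eigenvalues on $\one^\perp$ lie in $[0,1/4]$. A fixed even
power of the random walk on a $4$-regular expander~\cite{Friedman} will
do. Set
\[
W=QW_0Q+S\big((1-\psi)I-\cL/16\big)S^T .
\]
The two terms act on orthogonal subspaces. The first contributes the
eigenvalue $1$, with eigenvector $\one$, and eigenvalues in $[0,1/4]$.
The second contributes eigenvalues in $[3/4,1-\psi]$. Hence, for all
inputs,
\begin{equation}\label{eq:gap}
W\in\cW(\psi),\qquad\Psi=\psi+\mu/16 .
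\end{equation}
Link two nodes if their entry is nonzero in $W_0$, or in $W$ for some
input. This network does not depend on the inputs. It has diameter
$O(\log N)$ because it supports $W_0$.

\emph{The gap under the planted distribution.} By the net bound, the
rotations within $n^{-1/2}$ of $I$ have Haar measure at least
$(3\sqrt n)^{-n^2}$. They satisfy $n-\tr Z=\frac12\|Z-I\|_F^2\le\frac12$.
Therefore
\[
\P\{n-\tr Z_e>1\}\le(3\sqrt n)^{n^2}e^{-n^3/2},
\]
and $\E(n-\tr Z_e)\le2$ for large $n$. It follows that
$\E\|Z_ev_b-v_b\|^2\le4/n$. Assign $v_a$ to each vertex $a$ of $H$ and to
its neighbors in $H'$. Only the $p$ middle edges contribute to $\cE$, and
the degrees in $H'$ sum to $6p$. So $\E\mu\le1/n$. Since
$n\eta\psi\to\infty$, Markov's inequality and~\eqref{eq:gap} give
\begin{equation}\label{eq:yes}
\Psi\le(1+\eta)\psi\quad\text{with probability }1-o(1).
\end{equation}

\emph{The gap under the null distribution.} For an edge $(a,b)$ of $H_0$,
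let $\Pi_{ab}$ be the product of the labels along its path. These
products are independent and Haar. Given unit vectors $u_a$ at the
vertices of $H_0$, call an edge \emph{aligned} if
$|u_b^T\Pi_{ab}u_a|\ge1/4$. Fix $k$ edges that span at most $k/1000$
vertices. By~\eqref{eq:cap} and a $1/16$-net at each vertex, the
probability that some choice of vectors aligns all of them is at most
\[
33^{nk/1000}\,(2e^{-n/128})^k\le(2e^{-n/250})^k .
\]
There are at most $p^k$ such edge sets, so with probability $1-o(1)$ none
of them, for any $k\ge1$, can be aligned. Assume this event.

For any choice of unit vectors, every subgraph formed by aligned edges
now has a vertex of degree below $2000$. Removing such vertices one at a
time orients the aligned edges with out-degrees below $2000$. Write
$x_a=\xi_au_a$ with $\xi_a\ge0$ at the vertices of $H_0$. By the
Cauchy--Schwarz inequality, the sum of $\xi_a\xi_b$ over aligned edges is
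at most $\sqrt{2000d}\,\|\xi\|^2=d\|\xi\|^2/8$. The other edges
contribute at most $d\|\xi\|^2/8$ to $\sum|x_b^T\Pi_{ab}x_a|$. Hence
\[
\frac d2\|\xi\|^2\le\sum_{(a,b)\in H_0}\|x_b-\Pi_{ab}x_a\|^2
\le3L\,\cE(x),
\]
where the second step is Cauchy--Schwarz along each path of $3L$ edges.
If a path starts at $a$ and contributes $\cE'$ to $\cE$, then each of its
vertices $a'$ satisfies $\|x_{a'}\|^2\le2\xi_a^2+6L\cE'$. Summing over
both ends of every edge of $H'$ gives
\[
\sum_{a'}\deg(a')\|x_{a'}\|^2\le12Ld\|\xi\|^2+36L^2\cE(x)
\le108L^2\cE(x).
\]
So $\mu\ge1/(108L^2)$. By~\eqref{eq:gap} and the choice of $L$,
\begin{equation}\label{eq:no}
\Psi\ge(1+256\eta)\psi>(1+\eta)^8\psi
\quad\text{with probability }1-o(1).
\end{equation}

\emph{The simulation.} Suppose an algorithm tunes $\cW(\psi)$ in
$r\le c_1g_0L$ rounds, so that $r\le p$. Fix its random bits. Give player
$e$ the $4n$ nodes that represent the two ends of the middle edge of $e$.
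The rows of these nodes depend only on $U_e$. All other nodes have rows
that do not depend on the inputs, and we call them public. There is at
least one public node.

In each round, a player posts the network-wide messages of its nodes and
the messages they send on links that leave its group. Each node has
$O(1)$ such links. Every player can then simulate its own nodes and all
public nodes. This is an $r$-round blackboard protocol of size
\[
O(NBr)=O(N^{2-\zeta+c_1})\le n^{2-\zeta/2}.
\]
The output of a public node is a function of the transcript. By
Theorem~\ref{th:game}, its null and planted laws are within $1/n$ in
total variation, and this remains true after averaging over the random
bits.

On the other hand, Lemma~\ref{lem:tune}(b) shows that no output is
correct both for a gap as in~\eqref{eq:yes} and for a gap as
in~\eqref{eq:no}. The same holds for estimates of $\lambda_2$ with error
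$\eta\psi$. The two laws are thus at distance at least $1/3-o(1)$, a
contradiction. Therefore $r>c_1g_0L\ge c\log N/\sqrt{\eta\psi}$, provided
$c$ is small enough. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:upper}: Upper Bound}

The diameter of the network is $O(\log N/\sqrt\psi)$, by the argument
of~\cite{CFM}. Indeed, a scaled Chebyshev polynomial $P$ of that degree
satisfies $\|P(W)-\one\one^T/N\|<1/N$, so $P(W)$ has no zero entry.
Maximum consensus therefore takes $O(\log N/\sqrt\psi)$ rounds.

Each node draws $u_i$ uniformly from $\{1,\dots,N\}$, and the network
computes $v=(W-I)u$. Then $v\perp\one$ and $\|v\|\le2N^{3/2}$. Let $f$ be
a unit eigenvector for $\lambda_2$. Some coordinate has
$|f_i|\ge N^{-1/2}$. Given the other coordinates of $u$, at most one
value of $u_i$ makes $|f^Tu|<1/(2\sqrt N)$. So with probability at least
$1-1/N$,
\begin{equation}\label{eq:start}
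|f^Tv|\ge\psi/(2\sqrt N).
\end{equation}
We assume~\eqref{eq:start}. The rest of the algorithm is deterministic.

\emph{A threshold test.} For $\eta\psi/12\le w<\beta\le1/2$, the
procedure $\mathrm{Test}(\beta,w)$ runs $K=\lceil C\log\Gamma/\sqrt
w\rceil$ steps of
\[
z(k+1)=\frac{2}{1-\beta}\big(z(k)+(W-I)q(k)\big)-z(k-1),
\qquad z(0)=v,\quad z(-1)=0 .
\]
Here $C$ is a large absolute constant, and the transmitted vector $q(k)$
is $z(k)$ rounded to the nearest multiple of $\psi/(16NK)$. This way of
rounding preserves the mean and is taken from~\cite{FCFZ}. A node raises
an alarm if $|z_i(k)|>3(K+1)N^{3/2}$, and sends zeros for the rest of the
test. Messages thus have $O(\log\Gamma)$ bits.

Let $C_k$ denote the Chebyshev polynomials of the second kind, and let
$\widetilde W=W/(1-\beta)$. Up to and including the time of the first
alarm,
\[
z(k)=C_k(\widetilde W)v+\sum_{j<k}C_{k-1-j}(\widetilde W)\,\xi(j),
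\qquad \xi(j)=\frac{2(W-I)(q(j)-z(j))}{1-\beta}.
\]
The errors satisfy $\xi(j)\perp\one$ and
$\sum_{j<K}\|\xi(j)\|\le\psi/(4\sqrt N)$.

If $\Psi\ge\beta$, then $C_k(\widetilde W)$ has norm at most $k+1$ on
$\one^\perp$, and there is no alarm. If $\Psi\le\beta-w$, then
$\lambda=\lambda_2/(1-\beta)\ge1+w$. In this case $C_k(\lambda)$
increases with $k$ and is at least $(1+\sqrt{2w})^k$. Without an earlier
alarm, \eqref{eq:start} gives
\[
|f^Tz(K)|\ge(1+\sqrt{2w})^K\frac{\psi}{4\sqrt N}>3(K+1)N^2,
\]
so some node raises an alarm at step $K$. In summary, an alarm implies
$\Psi<\beta$, and the absence of alarms implies $\Psi>\beta-w$.

\emph{Coarse search.} Run $\mathrm{Test}(\beta,\beta/2)$ for
$\beta=1/2,1/4,\dots$, ending with the first $\beta\le\psi$. The first
test raises an alarm and the last does not. One maximum consensus finds
the smallest $\beta$ that raised an alarm. Then $\beta/4<\Psi<\beta$. The
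test lengths form a geometric series, so this takes
$O(\log\Gamma/\sqrt\psi)$ rounds.

\emph{Refinement.} Given an interval $[l,h]$ containing $\Psi$, put
$w=(h-l)/3$ and run $\mathrm{Test}(l+2w,w)$. Share the result by maximum
consensus. After an alarm replace $h$ by $l+2w$, and otherwise replace
$l$ by $l+w$. Stop when $h\le(1+\eta)l$, and output $e^{-2\omega(l)}$,
which is $\eta$-optimal by Lemma~\ref{lem:tune}(a).

The values of $w$ decrease geometrically and stay above $\eta\psi/12$.
The tests therefore take $O(\log\Gamma/\sqrt{\eta\psi})$ rounds in total.
The $O(\log(2/\eta))$ runs of maximum consensus fit within the same
bound. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:game}: Rounds Versus Girth}

The proof has three steps. We first show that a player's posts reveal the
action of its rotation only on a subspace of small dimension. We deduce
that after $r$ rounds the board cannot predict any matrix element of a
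product of $2r+1$ rotations. Finally, we express the difference between
the planted and null laws in terms of such matrix elements.

The inputs that produce a given partial transcript form a product set,
with one factor for each player. Independent inputs therefore remain
independent given the transcript. We ignore transcripts of Haar
probability zero. In the next two lemmas, $\zeta\in(0,1)$ is fixed, $n$
is sufficiently large, and
\[
s=n^{2-\zeta},\qquad\epsilon=n^{-\zeta/10},\qquad
m=\lceil n^{1-\zeta/2}\rceil,\qquad\delta=\exp(-n^{1-\zeta/4}).
\]
We write $P_F$ for the orthogonal projection onto a subspace $F$.

The first lemma is a greedy decomposition in the spirit of weak
regularity lemmas~\cite{TTV}. The subspace is allowed to depend on the
rotation itself, which keeps its dimension small.

\begin{lemma}\label{lem:structure}
Let $U$ be uniform on a set $A\subseteq\SO(n)$ of Haar measure at least
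$2^{-s}\delta$. There is a measurable map $F_A$ from $A$ to subspaces of
dimension at most $m$ such that, for all $x,y$ of norm at most one,
\[
\P\big\{|y^TU(I-P_{F_A(U)})x|>\epsilon\big\}\le\delta .
\]
\end{lemma}

\begin{IEEEproof}
Start with $F(U)=\{0\}$. As long as there are unit vectors $x,y$ for
which the event
\[
\dim F(U)<m,\qquad|y^TU(I-P_{F(U)})x|>\epsilon
\]
has probability above $\delta/2$, choose such a pair and add $x$ to
$F(U)$ on that event. Each step raises $\E\dim F(U)$ by more than
$\delta/2$, so there are at most $2m/\delta$ steps. Let $F_A$ be the
final map. It remains to show that $\P\{\dim F_A(U)=m\}\le\delta/2$.

If $\dim F_A(U)=m$, then $F(U)$ grew at $m$ of the steps, with pairs
$(x_1,y_1),\dots,(x_m,y_m)$, say. Let $\tilde x_1,\dots,\tilde x_m$ be
the Gram--Schmidt orthonormalization of $x_1,\dots,x_m$. Then
$|y_i^TU\tilde x_i|>\epsilon$ for each $i$, so
$\sum_i\pm y_i^TU\tilde x_i>m\epsilon$ for some signs. The matrix
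$\sum_i\pm y_i\tilde x_i^T$ has squared Frobenius norm $m$. It is
determined by the choice of steps and signs, and there are at most
$(4m/\delta)^m$ such choices. By~\eqref{eq:conc},
\[
\P\{\dim F_A(U)=m\}\le2^s\delta^{-1}(4m/\delta)^m\,
e^{-c_0nm\epsilon^2}.
\]
The logarithm of the prefactor is $O(n^{2-3\zeta/4})$, while
$nm\epsilon^2\ge n^{2-7\zeta/10}$. The right side is thus below
$\delta/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:product}
Let $r\le n^{\zeta/20}$, $k=\lceil120/\zeta\rceil$ and $\ell=k(2r+1)$.
Suppose $\ell$ players hold independent Haar rotations
$U_1,\dots,U_\ell\in\SO(n)$. If $\sigma$ is the transcript of an
$r$-round protocol of size $s$, then
\[
\E\big\|\E[U_\ell\cdots U_1\mid\sigma]\big\|\le n^{-5}.
\]
\end{lemma}

\begin{IEEEproof}
Consider one block of $2r+1$ consecutive players. For $0\le t\le r$, let
$\Pi_t$ be the ordered product of its middle $2t+1$ rotations, and let
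$\sigma_t$ be the transcript after $t$ rounds. Put
$\gamma_t=(4t+1)\epsilon$ and
\[
\phi_t=\sup_{\|x\|=\|y\|=1}\P\{|y^T\Pi_tx|>\gamma_t\mid\sigma_t\}.
\]
By~\eqref{eq:cap}, $\phi_0\le\delta$. We claim that
\begin{equation}\label{eq:rec}
\E\phi_{t+1}\le4\delta+(3/\epsilon)^{2m}\,\E\phi_t .
\end{equation}

Write $\Pi_{t+1}=U'\Pi_tU$. Given $\sigma_{t+1}$, the three factors are
independent, and $U$ and $U'^T$ are uniform on sets $A$ and $A'$. The
probability of a transcript is at most the measure of either set. So,
outside an event of probability $2\delta$, both sets have measure at
least $2^{-s}\delta$. Let $F=F_A(U)$ and $F'=F_{A'}(U'^T)$, taking the
zero subspace when the corresponding set is too small.

Because posts are simultaneous, $A$ is determined by $\sigma_t$ and the
post of the holder of $U$ in round $t+1$. Hence $F$ is a function of
$(\sigma_t,U)$ alone. Likewise, $F'$ is a function of $(\sigma_t,U')$
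alone. Now decompose
\[
y^T\Pi_{t+1}x=y^TU'\Pi_tU(I-P_F)x
+y^T(I-P_{F'})U'\Pi_tUP_Fx
+y^TP_{F'}U'\Pi_tUP_Fx .
\]
Condition on a value of $\sigma_{t+1}$ for which both sets are large.
Apply Lemma~\ref{lem:structure} to $U$ with $U'$ and $\Pi_t$ fixed, and
then to $U'^T$ with $U$ and $\Pi_t$ fixed. Each of the first two terms
exceeds $\epsilon$ in modulus with probability at most $\delta$. The
third is at most $\Xi=\|P_{F'}U'\Pi_tUP_F\|$, which does not involve $x$
or $y$. Therefore
\[
\E\phi_{t+1}\le4\delta+\P\{\Xi>\gamma_t+2\epsilon\}.
\]
To bound the last probability, condition instead on $(\sigma_t,U,U')$.
The subspaces $UF$ and $U'^TF'$ are then fixed, and $\Pi_t$ has its
conditional law given $\sigma_t$. Take $\epsilon$-nets of the unit
spheres of these subspaces, each with at most $(3/\epsilon)^m$ points. If
$\Xi>\gamma_t+2\epsilon$, some pair of net points has
$|y^T\Pi_tx|>\gamma_t$. A union bound proves~\eqref{eq:rec}.

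Since $mr\log(3/\epsilon)=o(n^{1-\zeta/4})$, iterating~\eqref{eq:rec}
gives $\E\phi_r\le\sqrt\delta$. Moreover,
\[
\|\E[\Pi_r\mid\sigma]\|\le\min(1,\gamma_r+\phi_r),\qquad
\gamma_r\le5n^{-\zeta/20}.
\]
Split the $\ell$ players into $k$ blocks. The blocks are independent
given $\sigma$, so the conditional mean of the full product is the
product of their conditional means. Its norm is at most $\gamma_r^k$ plus
the sum of the $k$ variables $\phi_r$. The expectation of this is at most
$5^kn^{-6}+k\sqrt\delta\le n^{-5}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:game}]
Let the protocol have $r\ge1$ rounds, and let $H$ have $p$ edges. We will
apply Lemma~\ref{lem:product} in dimension $n-1$, with $\zeta/2$ in place
of $\zeta$. Its assumptions hold because $r\le g\le p\le n^{c_1}$. Its
path length is $\ell=\lceil240/\zeta\rceil(2r+1)$, and the choice of
$c_1$ ensures $2\ell+1<g$.

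\emph{Interpolation.} For a family $R=(R_e)$ of fixed rotations, let
$\P_R$ be the law of the transcript $\sigma$ on the inputs
$U_e=Z_eR_eV_e$. Taking every $R_e=I$ gives the planted law. Averaging
over independent Haar $R_e$ gives the null law. It therefore suffices to
show that changing a single $R_e$ changes $\P_R$ by at most $1/(np)$ in
total variation.

Fix $e=(a,b)$. Any two values of $R_e$ are joined by a path
$R_e\exp(\theta X)$, $0\le\theta\le1$, where $X$ is skew-symmetric and
$\|X\|\le\pi$. We bound the derivative at $\theta=0$ uniformly in $R$,
which bounds it along the whole path.

\emph{Smoothness.} Fix a transcript $\tau$, with product set
$\prod_jA_j$. For each edge $j$ define
\[
f_j(V)=\P\{Z_jR_jV\in A_j\},\qquad
K_j(v,w)=\E[f_j(V)\mid Vv=w],
\]
where $V$ is uniform subject to $Vv=w$. Both functions are smooth and
positive. Up to a constant, $f_j(V)$ is the integral of
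$\exp(n^3\tr(UV^TR_j^T))$ over $U\in A_j$. So $\log f_j$ is
$n^3$-Lipschitz in the nuclear norm. Moving $v$ or $w$ through an angle
$\varphi$ amounts to multiplying $V$ by a planar rotation, which changes
$V$ by at most $2\varphi$ in that norm. Hence the spherical gradient of
$\log K_j$ in either argument has norm at most $2n^3$.

\emph{Moving the perturbation away from $e$.} Let $\cT$ be the subgraph
induced by the vertices within distance $\ell$ of $b$ in $H-e$. Since
$2\ell+1<g$, it is a tree and does not contain $a$. Let $\partial\cT$ be
the set of edges other than $e$ with exactly one end in $\cT$. For
$j\in\partial\cT$, that end is at depth exactly $\ell$, and we denote it
by $b(j)$.

For a vertex $b'$ of $\cT$, let $\Pi_{b'}$ be the product of the
rotations $V_j^{\pm1}$ along the tree path from $b$ to $b'$, so that
$v_{b'}=\Pi_{b'}v_b$. Because $\cT$ is a tree, we may generate the
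planted variables in the following order. First draw independent Haar
rotations on $\cT$, and independent uniform vectors at $b$ and at the
vertices outside $\cT$. Then set $v_{b'}=\Pi_{b'}v_b$ on $\cT$. Finally,
draw the other rotations given the vectors. Integrating out this last
step gives
\[
\P_R(\tau)=\E\Big[\prod_{j\in\cT}f_j(V_j)
\prod_{j=(a',a'')\notin\cT}K_j(v_{a'},v_{a''})\Big].
\]

Replacing $R_e$ by $R_e\exp(\theta X)$ changes only the factor
$K_e(v_a,v_b)$, which becomes $K_e(v_a,\exp(\theta X)v_b)$. Now
substitute $\exp(-\theta X)v_b$ for $v_b$, keeping the rotations on $\cT$
and the outside vectors fixed. This preserves the measure and restores
the factor $K_e$. The only factors that now depend on $\theta$ are those
with $j\in\partial\cT$, in which $v_{b(j)}$ has become
$\Pi_{b(j)}\exp(-\theta X)v_b$. Differentiating at $\theta=0$ yields
\begin{equation}\label{eq:deriv}
\frac{d}{d\theta}\P_R(\tau)
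=-\sum_{j\in\partial\cT}
\E\big[1_{\{\sigma=\tau\}}\;h_j^T\,\Pi_{b(j)}Xv_b\big].
\end{equation}
Here $h_j$ is the spherical gradient of $\log K_j$ with respect to
$v_{b(j)}$. It is a function of the transcript and the planted vectors,
and $\|h_j\|\le2n^3$. Also $h_j\perp v_{b(j)}$, $Xv_b\perp v_b$ and
$\|Xv_b\|\le\pi$.

\emph{Applying Lemma~\ref{lem:product}.} Fix $j\in\partial\cT$. Condition
on all the planted vectors, all the noise rotations, and all the
rotations $V_i$ off the path from $b$ to $b(j)$. Call this information
$\mathcal G$. Each of the $\ell$ rotations on the path maps the
orthogonal complement of one planted vector onto that of the next. In
positively oriented bases of these complements, the restrictions are
independent Haar elements of $\SO(n-1)$.

Given $\mathcal G$, the input of each player on the path is a function of
its restriction. All other players have fixed inputs, so their posts are
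functions of the earlier posts. The transcript is thus that of an
$\ell$-player protocol as in Lemma~\ref{lem:product}. If $\Pi^\perp$ is
the restriction of $\Pi_{b(j)}$ to $v_b^\perp$, the lemma gives
\[
\E\big\|\E[\Pi^\perp\mid\mathcal G,\sigma]\big\|\le(n-1)^{-5}.
\]
The vectors $h_j$ and $Xv_b$ are determined by $(\mathcal G,\sigma)$. We
may therefore replace $\Pi_{b(j)}$ in~\eqref{eq:deriv} by this
conditional mean. Summing over transcripts,
\[
\sum_\tau\Big|\frac{d}{d\theta}\P_R(\tau)\Big|
\le\frac{2\pi n^3p}{(n-1)^5}\le\frac1{np}
\]
for large $n$, because $p\le n^{c_1}$. Integrating over $\theta$
completes the proof.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:concl}

For signed symmetric weights, and in the parameter range of
Theorem~\ref{th:lower}, initializing two-tap averaging takes
$\Theta(\log N/\sqrt{\eta\psi})$ rounds in the worst case. Short messages
between neighbors attain this bound. Knowledge of the topology,
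network-wide broadcast and messages of $N^{1-\zeta}$ bits improve it by
at most a constant factor. For fixed $\eta$, tuning costs as much as one
run of the tuned algorithm, at gap $\psi$, to relative error $1/N$.

Two questions remain open. Our lower bound requires $\eta\psi\ge N^{-c}$
for a small $c$, and we do not know whether it extends to the scale
$N^{-2}$, apart from the logarithmic factor. We also do not know the
optimal dependence on $\eta$ for nonnegative weights with logarithmic
messages. The sampling argument in Section~\ref{sec:main} shows that a
lower bound for that case in the global model must depend on the message
length.

\end{document}
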